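# Limits of Inference for Heterogeneous Autoregressive Models with Low-Rank Cascade Structures

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multilinear low-rank heterogeneous autoregressive (HAR) model for $N$ series folds its $P=SQ$ lags into $S$ calendar cycles of length $Q$. At fixed ranks it has only $O(N+S+Q)$ coefficients. We ask how much of this saving remains when the target is the spillover from one series to another, summed over the first $h$ lags, and the precision matrix of the regressors is unknown. Throughout, innovations are Gaussian and spectra are bounded above and below. For each $\delta\in(0,1)$ we construct models, with Tucker ranks depending only on $\delta$, on which every estimator has error at least of order $\min(1,hN^{1-\delta}/T)$. This holds when $N$ is large and the sample size satisfies $\max(N,P)\le T\le N^{1-\delta}P$. In that range, even the sign of a long-run spillover of constant size cannot be determined. Two estimators that do not need the precision matrix show that the exponents are sharp when $S,Q\le N$. In that case, up to arbitrarily small powers of $N$ and at sufficiently large fixed ranks, the parametric rate $\sqrt{h/T}$ starts at $T=\min(hN^2,NP)$. Once $h$ covers a calendar cycle, the same sample size suffices for a model with no rank restriction.

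**Key words and phrases:** Calendar effect, Debiased estimator, Heterogeneous autoregressive model, Minimax lower bound, Tucker decomposition, Volatility spillover.

## 1. Introduction

The HAR model of Corsi (2009) explains realized volatility by its daily, weekly and monthly averages. Its vector version is used both for forecasting and for measuring how volatility passes between markets (Bubák et al., 2011). With many assets, the coefficients must be restricted, for example through an index structure (Cubadda et al., 2017) or a Tucker decomposition (Wang et al., 2022). Yuan et al. (in press) also fold the lag index into a calendar direction and a short-term direction. Their multilinear low-rank fourth-order tensor HAR (MLR-FT-HAR) model has complexity $d_{\mathcal M}\asymp N+S+Q$ at fixed ranks, against $NP$ regressors per equation in an unrestricted autoregression.

A spillover is a linear functional of the coefficient tensor. Corollary 1 of Yuan et al. (in press) gives a normal approximation for a debiased estimator of such a functional. It requires $\sqrt T$ to exceed $d_{\mathcal M}$ times a factor depending on the loading, and it uses the true precision matrix $\mathbf K$ of the regressors. The treatment of unknown $\mathbf K$ is left open there. One might hope that a good substitute for $\mathbf K$ would deliver the parametric rate as soon as $T$ is somewhat larger than $d_{\mathcal M}$.

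This paper shows that no substitute can do so. Let $\theta_h$ be the spillover summed over $h$ lags. For Gaussian models with bounded spectra, sufficiently large fixed ranks, $S,Q\le N$, and $T$ polynomially larger than $\max(N,P)$, the minimax error is

$$
\sqrt{\frac hT}+\min\Big(1,\frac{hN}{T}\Big)\,\mathbf 1\{T<NP\}. \tag{1.1}
$$

This holds up to arbitrarily small powers of $N$, both in the error and in the location of the cutoff; Corollary 1 gives the precise statement. The main contribution is the lower bound for the second term. It holds for models arbitrarily close to white noise, and even when the temporal factor matrices are known.

The closest lower bounds that we know concern independent observations. Cai and Guo (2017) showed that an unknown design covariance adds a second-order term to the length of confidence intervals in sparse regression, and Lu (2026) studies linear functionals in dense regression with unknown design. Kong and Valiant (2018) proved that accurate estimation of explained variance needs a sample size whose exponent in the dimension approaches one. Our loss of $N^\delta$ has the same origin as theirs: two models can agree in all statistics of low order.

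In those problems the design covariance is a free parameter. In an autoregression it is determined by the coefficients and the innovation covariance, and our examples must also have finite order and bounded ranks in four directions. For restricted autoregressions, Zheng and Cheng (2021) and Wang and Tsay (2023) give lower bounds for the whole coefficient matrix, which are governed by the number of parameters. Xia et al. (2022) and Xu et al. (2025) develop inference for low-rank tensors from independent data. To our knowledge, neither the term $hN/T$ at fixed rank nor its disappearance at $T=NP$ has been obtained before.

Section 2 defines the problem and constructs the examples. Section 3 states the lower and upper bounds, and Section 4 discusses what remains open. All proofs are in the Supplementary Material that follows.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\mathbf e_i$ for a coordinate vector, and $L$ for the lag operator. For a Laurent polynomial $p(z)=\sum_jp_jz^j$, its degree is the largest $|j|$ with $p_j\ne0$, and

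$$
[p]_+=\sum_{j\ge1}p_jz^j,\qquad \|p\|_1=\sum_j\|p_j\|,\qquad \|p\|_2^2=\sum_j\|p_j\|_{\rm F}^2,\qquad \|p\|_\infty=\max_{|z|=1}\|p(z)\|.
$$

Spectral densities are scaled so that standard white noise has density $\mathbf I$. Total variation distance is denoted by TV. The positive constants $c$ and $C$ may change from line to line, and never depend on $N,S,Q,T$ or $h$.

## 2. Spillovers in multilinear low-rank HAR models

### 2.1 The model and the target

Let $P=SQ$. We observe $\mathbf y_{1-P},\dots,\mathbf y_T\in\mathbb R^N$ from the stationary model

$$
\mathbf y_t=\sum_{j=1}^P\mathbf A_j\mathbf y_{t-j}+\boldsymbol\varepsilon_t,\qquad \boldsymbol\Phi(z)=\mathbf I-\sum_{j=1}^P\mathbf A_jz^j. \tag{2.1}
$$

The tensor $\mathcal A\in\mathbb R^{N\times N\times S\times Q}$ has $\mathbf A_{(s-1)Q+q}$ as its $(s,q)$ slice, and its Tucker factor matrices are $\mathbf U_1,\dots,\mathbf U_4$. Fix a constant $\gamma>1$.

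**Assumption 1.** For all $|z|\le1$, $\boldsymbol\Phi(z)$ is invertible, $\|\boldsymbol\Phi(z)\|\le\gamma$, and $\|\boldsymbol\Phi(z)^{-1}\|\le\gamma$.

**Assumption 2.** The innovations are i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, with $\|\boldsymbol\Sigma\|\le\gamma$ and $\|\boldsymbol\Sigma^{-1}\|\le\gamma$.

These conditions imply the two assumptions of Yuan et al. (in press), and they place the eigenvalues of the spectral density in $[\gamma^{-3},\gamma^3]$. Let $\mathcal P(r)$ be the class of such models whose four Tucker ranks are at most $r$. The class $\mathcal P(\infty)$ has no rank restriction.

The target is

$$
\theta_h=\sum_{j=1}^h(\mathbf A_j)_{12},\qquad 1\le h\le P.
$$

The horizons $h=1$, $Q$ and $P$ give the daily, one-cycle and long-run spillovers from the second series to the first. The minimax error is

$$
\mathcal R_h(r)=\inf\Big\{x>0:\ \text{some estimator }\widehat\theta\text{ satisfies }\sup_{\mathcal P(r)}\mathbb P(|\widehat\theta-\theta_h|>x)\le\tfrac14\Big\}.
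$$

For this target, the Gaussian variance in Corollary 1 of Yuan et al. (in press) has order $h/T$. We therefore call $\sqrt{h/T}$ the parametric rate.

### 2.2 A hidden cascade

The examples join the two series of interest by a chain of unknown portfolios, in which only neighbors are correlated. Fix an integer $m\ge2$, an even window length $\ell\ge2$, and a link strength $b>0$. Let

$$
F(z)=\frac1{\ell^2}\sum_{|j|<\ell}(\ell-|j|)z^j,\qquad w(z)=F(z)^m,
$$

so that $w(L)$ is an iterated moving average. From independent standard Gaussian white noises $u_{0,t},\dots,u_{m,t}$, define $\boldsymbol\xi_t=(\xi_{0,t},\dots,\xi_{m,t})^\top$ by

$$
\xi_{0,t}=u_{0,t},\qquad \xi_{i,t}=u_{i,t}+b\,w(L)u_{i-1,t},\quad 1\le i\le m. \tag{2.2}
$$

Although the filter is two-sided, this process is exactly a causal autoregression of low folded rank.

**Lemma 1.** *There are constants $b_0(m)\in(0,1/6)$ and $r_0(m)$ such that the following holds for all $0<b\le b_0(m)$ and all even $\ell\ge2$. The process (2.2) is a causal autoregression of order less than $2m^2\ell$. Its coefficient matrices $\mathbf B_j$, with rows and columns indexed by $0,\dots,m$, and its innovation covariance $\boldsymbol\Omega$ satisfy:*

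*(i) $\sum_j\|\mathbf B_j\|\le6b$ and $\|\boldsymbol\Omega-\mathbf I\|\le6b$.*

*(ii) For every $h\ge1$, $\big|\sum_{j\le h}(\mathbf B_j)_{m0}\big|\ge\frac12b^m4^{-m^2}\min(1,h/\ell)$.*

*(iii) If $SQ\ge2m^2\ell$, each entry of the sequence $(\mathbf B_j)$, folded into an $S\times Q$ matrix, has rank at most $r_0(m)$.*

To embed the cascade in $\mathbb R^N$, choose a sign $\sigma=\pm1$ and set $\mathbf o_0=\sigma\mathbf e_2$ and $\mathbf o_m=\mathbf e_1$. From the other coordinates, form $m-1$ disjoint groups of size $p=\lfloor(N-2)/(m-1)\rfloor$. For $1\le i<m$, draw $\mathbf o_i$ independently and uniformly from the unit sphere of group $i$. Put $\mathbf O=(\mathbf o_0,\dots,\mathbf o_m)$ and

$$
\mathbf y_t=\mathbf O\boldsymbol\xi_t+(\mathbf I-\mathbf O\mathbf O^\top)\mathbf v_t, \tag{2.3}
$$

where $\mathbf v_t$ is an independent standard Gaussian white noise.

Given $\mathbf O$, this is model (2.1) with $\mathbf A_j=\mathbf O\mathbf B_j\mathbf O^\top$ and $\boldsymbol\Sigma=\mathbf I+\mathbf O(\boldsymbol\Omega-\mathbf I)\mathbf O^\top$, provided that $P\ge2m^2\ell$. In particular,

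$$
\theta_h=\sigma\sum_{j\le h}(\mathbf B_j)_{m0}. \tag{2.4}
$$

Let $\mathbb P_\sigma$ be the law of the sample, averaged over $\mathbf o_1,\dots,\mathbf o_{m-1}$.

**Lemma 2.** *Fix $\delta\in(0,1)$, and let $m=\lceil8/\delta\rceil+2$, $0<b\le b_0(m)$ and $\ell=2\lceil T/N^{1-\delta/2}\rceil$. Then $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\to0$ as $N\to\infty$, uniformly over $\max(N,P)\le T\le N^{1-\delta}P$.*

**Remark 1.** Informally, the links act on a frequency band of width $1/\ell$, which contains about $T/\ell$ effective observations. When this number is well below $N$, each unknown portfolio reduces the information about $\sigma$ by a power of $N$. It reduces the spillover only by a constant factor. A fixed number of links therefore hides the sign.

## 3. High-dimensional inference for spillovers

### 3.1 Lower bounds

**Theorem 1.** *Fix $\delta\in(0,1)$ and $\gamma>1$. There are an integer $r$ depending only on $\delta$, and constants $c,N_0$ depending only on $(\delta,\gamma)$, with the following property. If $N\ge N_0$ and $\max(N,P)\le T\le N^{1-\delta}P$, then*

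$$
\mathcal R_h(r)\ge c\min\Big(1,\frac{hN^{1-\delta}}T\Big)\qquad\text{for all }1\le h\le P.
$$

For $h=P$, the lower bound is a constant throughout the stated range. The whole tensor, in contrast, can be estimated consistently in Frobenius norm once $T\ge2P$ and $T\gg(N+S+Q)\log T$; see (S.8).

**Remark 2.** All models in (2.3) have the same temporal factor spaces, so Theorem 1 remains true when $\mathbf U_3$ and $\mathbf U_4$ are known. Each equation then has only $O(N)$ regressors. With independent Gaussian observations, least squares would attain the parametric rate from $O(N)$ samples. The obstruction is thus caused by serial dependence. It does not involve unit roots, since $\gamma$ may be arbitrarily close to one.

**Remark 3.** By Lemma 2, a confidence interval with coverage $0.95$ over $\mathcal P(r)$ contains both values in (2.4) with $\mathbb P_+$-probability at least $0.9-o(1)$. The bound therefore applies to interval lengths as well. Taking $S=1$ gives the same results for the third-order tensor model.

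The rank in Theorem 1 grows as $\delta$ decreases. A weaker effect is already present at rank three.

**Theorem 2.** *Let $N\ge3$ and $T\ge P$. There is a constant $c>0$, depending only on $\gamma$, such that*

$$
\mathcal R_h(3)\ge c\sqrt{\frac hT}\quad(1\le h\le P),\qquad 
\mathcal R_h(3)\ge c\min\Big(1,\frac{h\sqrt N}T\Big)\quad(2\le h\le P).
$$

*Both bounds hold even when $\boldsymbol\Sigma=\mathbf I$ is known.*

When $T/P\to\infty$, the parametric rate for the long-run spillover therefore requires $T\ge cNP$ at rank three, with no loss of $N^\delta$.

### 3.2 Estimation without the precision matrix

The first estimator is a one-step correction that uses past residuals as an instrument. Let $I=\{h+1,\dots,T\}$ and $n=T-h$. Let $\widehat{\mathcal A}$ minimize the sum of squared residuals over $I$, among tensors with ranks at most $r$ and $\|\boldsymbol\Phi\|_\infty\le\gamma$. Put $\widehat{\boldsymbol\varepsilon}_t=\widehat{\boldsymbol\Phi}(L)\mathbf y_t$ and $\widehat{\boldsymbol\Sigma}=n^{-1}\sum_{t\in I}\widehat{\boldsymbol\varepsilon}_t\widehat{\boldsymbol\varepsilon}_t^\top$. Define

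$$
\widehat{\mathbf c}_k=\widehat{\boldsymbol\Sigma}^{-1}\Big(\mathbf I-\sum_{j=1}^{h-k}\widehat{\mathbf A}_j\Big)\mathbf e_2,\qquad 
\widehat z_t=\sum_{k=1}^h\widehat{\mathbf c}_k^\top\widehat{\boldsymbol\varepsilon}_{t-k},\qquad
\widehat v^2=\widehat\Sigma_{11}\sum_{k=1}^h\widehat{\mathbf c}_k^\top\widehat{\boldsymbol\Sigma}\widehat{\mathbf c}_k, \tag{3.1}
$$

and

$$
\widehat\theta_h=\sum_{j\le h}(\widehat{\mathbf A}_j)_{12}+\frac1n\sum_{t\in I}\widehat\varepsilon_{1,t}\widehat z_t.
$$

The second estimator ignores the ranks. It is a blockwise form of the predictable weighting of Deshpande et al. (2018, 2023), and we include it to show where the lower bound must end. Let $M=\lceil\log_2T\rceil$. Take consecutive time blocks $I_0,\dots,I_M$, the first two of length $\lfloor T/4\rfloor$ and the others of length $\lfloor T/(2M)\rfloor$. Write

$$
\mathbf x_t=(\mathbf y_{t-1}^\top,\dots,\mathbf y_{t-P}^\top)^\top,\qquad \widehat{\boldsymbol\Gamma}_k=|I_k|^{-1}\sum_{t\in I_k}\mathbf x_t\mathbf x_t^\top.
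$$

Let $\mathbf b_0\in\mathbb R^{NP}$ consist of $h$ copies of $\mathbf e_2$ followed by zeros. For $1\le k\le M$, set $\mathbf m_k=\widehat{\boldsymbol\Gamma}_0^{-1}\mathbf b_{k-1}$ and $\mathbf b_k=\mathbf b_{k-1}-\widehat{\boldsymbol\Gamma}_k\mathbf m_k$. Then

$$
\widetilde\theta_h=\sum_{k=1}^M|I_k|^{-1}\sum_{t\in I_k}\mathbf m_k^\top\mathbf x_t\,y_{1,t}.
$$

Either estimator may be defined arbitrarily when a required inverse does not exist.

**Theorem 3.** *Let $d=N+S+Q$ and $1\le h\le P$.*

*(a) There is a constant $C=C(r,\gamma)$ such that, if $T\ge\max(2P,Cd\log T)$, then every model in $\mathcal P(r)$ satisfies*

$$
|\widehat\theta_h-\theta_h|\le C\Big(\sqrt{\frac hT}+\frac{hd\log T}T\Big)
$$

*with probability at least $3/4$. Moreover, for standard normal $Z$,*

$$
\sup_x\Big|\mathbb P\big\{\sqrt n(\widehat\theta_h-\theta_h)/\widehat v\le x\big\}-\mathbb P(Z\le x)\Big|\le Cd\log T\sqrt{\frac hT}.
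$$

*(b) There is a constant $C=C(\gamma)$ such that, if $T\ge2$ and $T\ge C(N+\log T)P\log T$, then every model in $\mathcal P(\infty)$ satisfies $|\widetilde\theta_h-\theta_h|\le C\sqrt{h/T}$ with probability at least $3/4$.*

Part (a) gives confidence intervals without $\mathbf K$ when $T\gg hd^2\log^2T$. It uses an exact solution of a nonconvex problem, and we make no claim about its computational cost.

### 3.3 The sample size required for inference

**Corollary 1.** *Let $N\to\infty$ with $S,Q\le N$. Suppose that $h=N^{\alpha+o(1)}$, $P=N^{\beta+o(1)}$ and $T=N^{\tau+o(1)}$, where $1\le h\le P$, $\tau>\max(1,\beta)$ and $\tau\ne1+\beta$. Put*

$$
\lambda=\begin{cases}\max\{(\alpha-\tau)/2,\ \min(0,1+\alpha-\tau)\},&\tau<1+\beta,\\ (\alpha-\tau)/2,&\tau>1+\beta.\end{cases}
$$

*For every $\delta>0$ and every sufficiently large fixed $r$,*

$$
N^{\lambda-\delta}\le\mathcal R_h(r)\le N^{\lambda+\delta}
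$$

*for all large $N$.*

The parametric exponent thus starts at $T=\min(hN^2,NP)$. Table 1 lists the three natural horizons.

*Table 1: Required sample sizes in the setting of Corollary 1, up to arbitrarily small powers of $N$.*

| Spillover | For consistency | For the rate $\sqrt{h/T}$ |
|---|---|---|
| Daily, $h=1$ | No further condition | $\min(N^2,NSQ)$ |
| One cycle, $h=Q$ | $NQ$ | $NSQ$ |
| Long run, $h=SQ$ | $NSQ$ | $NSQ$ |

**Remark 4.** These results do not contradict the corollary of Yuan et al. (in press), whose estimator is given $\mathbf K$. They limit every version of it that uses the data alone. Suppose that $S,Q\le N\le SQ$. For the daily coefficient, the exponent two in the condition $T\gtrsim d_{\mathcal M}^2$ cannot be lowered for all fixed ranks. If $S=Q=N$ and $T/P\to\infty$, Theorem 2 shows that the long-run spillover requires $T\gtrsim d_{\mathcal M}^3$, although its loading tensor has rank one.

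**Remark 5.** When $\beta<1+\alpha$, the exponent $\lambda$ is discontinuous at $\tau=1+\beta$. For example, the long-run spillover has error of constant order at $T=N^{1-\delta}P$. At $T=CNP\log T$, its error is $O(N^{-1/2})$.

## 4. Conclusion and discussion

Calendar folding reduces the number of coefficients, but a monthly average still supplies only about one effective observation per month. A fixed number of hidden portfolios is enough to turn this into a lower bound. In the setting of Corollary 1, worst-case inference at the parametric rate, for any horizon of at least one cycle, needs essentially the sample size that suffices without rank restrictions.

Three questions remain. First, our construction has ranks of order at most $\delta^{-8}$ and very small constants. It determines exponents, but gives no useful numerical bound for a panel of ninety stocks, and the exact exponent at a given small rank is open. Second, the lower bounds allow any $S$ and $Q$, but they need not match Theorem 3(a) when $S+Q$ is much larger than $N$. Third, the links in Theorem 1 have small Frobenius norm when $\ell$ is large. It would be useful to know what lower bound on the singular values of $\mathcal A$ restores the parametric rate.

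## Supplementary Material

We use the following standard results.

- **Matrix Fejér–Riesz theorem** (Rosenblatt, 1958). Suppose that a real matrix Laurent polynomial of degree $n$ is Hermitian positive definite on the unit circle. Then it equals $\boldsymbol\Lambda(z^{-1})^\top\boldsymbol\Omega^{-1}\boldsymbol\Lambda(z)$, where $\boldsymbol\Omega$ is positive definite and $\boldsymbol\Lambda$ is a real polynomial of degree at most $n$, invertible on $|z|\le1$, with $\boldsymbol\Lambda(0)=\mathbf I$.
- **Brascamp–Lieb inequality** (Brascamp and Lieb, 1976). For a density proportional to $e^{-V}$ with $\nabla^2V\succeq\mathbf I/2$, one has $\operatorname{var}(f)\le2\mathbb E\|\nabla f\|^2$. Hence $|\operatorname{cov}(f,g)|\le2\operatorname{Lip}(f)\operatorname{Lip}(g)$.
- **Hanson–Wright inequality** (Rudelson and Vershynin, 2013). For standard Gaussian $\mathbf g$, we have $|\mathbf g^\top\mathbf M\mathbf g-\operatorname{tr}\mathbf M|\le C(\|\mathbf M\|_{\rm F}\sqrt x+\|\mathbf M\|x)$ with probability at least $1-2e^{-x}$.

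### S1. Proof of Lemma 1

Let $\mathbf J$ be the $(m+1)\times(m+1)$ matrix with $J_{i,i-1}=1$ and all other entries zero. The spectral density of (2.2) is

$$
\mathbf f=(\mathbf I+bw\mathbf J)(\mathbf I+bw\mathbf J^\top)=\mathbf I+\mathbf H,\qquad \mathbf H=bw(\mathbf J+\mathbf J^\top)+b^2w^2\mathbf J\mathbf J^\top.
$$

Since $\mathbf J^{m+1}=\mathbf 0$, the inverse $\mathbf f^{-1}$ is a Laurent polynomial of degree at most $2m^2(\ell-1)$. Its Fejér–Riesz factorization gives the autoregressive polynomial $\boldsymbol\Lambda=\mathbf I-\sum_j\mathbf B_jz^j$ and the innovation covariance $\boldsymbol\Omega$.

The series $\boldsymbol\Lambda\mathbf f=\boldsymbol\Omega\boldsymbol\Lambda(z^{-1})^{-\top}$ has no positive powers, and its constant term is $\boldsymbol\Omega$. Thus

$$
\boldsymbol\Lambda=\mathbf I-[\boldsymbol\Lambda\mathbf H]_+, \tag{S.1}
$$

and $\boldsymbol\Omega-\mathbf I$ is the constant term of $\boldsymbol\Lambda\mathbf H$.

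**Part (i).** The coefficients of each positive power of $F$ are nonnegative, sum to one, and are at most $1/\ell$. Hence $\|\mathbf H\|_1\le3b\le1/2$, and each coefficient of $\mathbf H$ has norm at most $3b/\ell$. The classical Wiener–Hopf iteration of (S.1) gives

$$
\boldsymbol\Lambda=\sum_{k\ge0}(-1)^k\boldsymbol\Lambda^{(k)},\qquad \boldsymbol\Lambda^{(0)}=\mathbf I,\qquad\boldsymbol\Lambda^{(k)}=[\boldsymbol\Lambda^{(k-1)}\mathbf H]_+.
$$

Here $\|\boldsymbol\Lambda^{(k)}\|_1\le(3b)^k$, which proves (i).

**Part (ii).** For $k\ge1$, each coefficient of $\boldsymbol\Lambda^{(k)}$ has norm at most $(3b)^k/\ell$. The terms with $k>m$ therefore contribute at most $2(3b)^{m+1}\min(1,h/\ell)$ to the sum in (ii).

Since $\mathbf H$ is tridiagonal, $\Lambda^{(k)}_{m0}=0$ for $k<m$. Also $\Lambda^{(m)}_{m0}=b^ma_m$, where $a_0=1$ and $a_k=[a_{k-1}w]_+$. All coefficients of $a_m$ are nonnegative.

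Consider a random walk from zero whose step probabilities are the coefficients of $F$. For $1\le t\le\ell/2$, the coefficient of $z^t$ in $a_m$ is at least the probability that the first $m^2$ positions of the walk lie in $\{1,\dots,\ell/2\}$ and the last equals $t$. Every step of such a path has probability at least $1/(2\ell)$. The coefficient is therefore at least

$$
(\ell/2)^{m^2-1}(2\ell)^{-m^2}=2\cdot4^{-m^2}/\ell.
$$

So the term $k=m$ contributes at least $b^m4^{-m^2}\min(1,h/\ell)$ in absolute value. Taking $b_0(m)=3^{-m-1}4^{-m^2-1}$ proves (ii).

**Part (iii).** We show that the coefficients of $\boldsymbol\Lambda$ satisfy a scalar recurrence of bounded order at all but a bounded number of lags. Put $s(z)=2-z-z^{-1}$, so that $F(z)=s(z^\ell)/\{\ell^2s(z)\}$. Define

$$
\mathbf G(z,\zeta)=\{s(z)^m\mathbf I+b\ell^{-2m}s(\zeta)^m\mathbf J\}\{s(z)^m\mathbf I+b\ell^{-2m}s(\zeta)^m\mathbf J^\top\}=\sum_i\mathbf G_i(z)\zeta^i.
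$$

Each $\mathbf G_i$ has degree at most $2m$, and $\mathbf G(z,z^\ell)=s(z)^{2m}\mathbf f(z)$. Consequently, $\boldsymbol\Lambda(z)\mathbf G(z,z^\ell)$ has no power above $2m$.

Let $n=2m^2$, and write $\boldsymbol\Lambda(z)=\sum_{a=0}^{n-1}z^{a\ell}\mathbf Z_a(z)$ with polynomials $\mathbf Z_a$ of degree less than $\ell$. Then

$$
\boldsymbol\Lambda(z)\mathbf G(z,z^\ell)=\sum_{a\in\mathbb Z}z^{a\ell}\mathbf Y_a(z),\qquad \mathbf Y_a=\sum_{a'=0}^{n-1}\mathbf Z_{a'}\mathbf G_{a-a'}.
$$

The powers in $\mathbf Y_a$ lie in $[-2m,\ell-1+2m]$. For $2m<t<\ell-2m$, only $\mathbf Y_a$ contributes to the coefficient of $z^{a\ell+t}$. It follows that, for $a\ge0$, all powers in $\mathbf Y_a$ are within $2m$ of $\{0,\ell\}$.

Let $\mathbb G(z)$ be the block matrix with $(a',a)$ block $\mathbf G_{a-a'}(z)$, for $0\le a',a<n$. Then

$$
(\mathbf Z_0,\dots,\mathbf Z_{n-1})\,\mathbb G=(\mathbf Y_0,\dots,\mathbf Y_{n-1}).
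$$

Put $\chi=\det\mathbb G$ and $k=2mn(m+1)$, so that $\chi$ has degree at most $k$. The matrix $\mathbb G(-1)$ is block Toeplitz, and its symbol $\mathbf G(-1,\zeta)$ is positive definite on $|\zeta|=1$. Hence $\chi(-1)>0$, and $\chi$ is not identically zero.

The adjugate of $\mathbb G$ has degree at most $k-2m$. Multiplying the last display by it shows that all powers in $\chi\mathbf Z_a$ are within $k$ of $\{0,\ell\}$. Therefore $\chi\boldsymbol\Lambda$ has nonzero coefficients at no more than $(n+1)(2k+1)$ lags.

Now fold one entry of $(\mathbf B_j)$. A row containing none of these lags satisfies the recurrence defined by $\chi$ at each of its $(Q-2k)_+$ interior positions. These equations are linearly independent and are the same for every row. Such rows thus lie in one space of dimension at most $2k$, and the rank is at most $r_0(m)=2k+(n+1)(2k+1)$. ∎

### S2. Proof of Lemma 2

Constants may depend on $m$, and $N$ is large throughout. The conditions give

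$$
2T/N^{1-\delta/2}\le\ell\le4T/N^{1-\delta/2}\le4PN^{-\delta/2}. \tag{S.2}
$$

In particular, $2m^2\ell\le P$.

**Step 1: reduction to a narrow band.** Define (2.2) and (2.3) on a cycle of $M=T+2P\le3T$ time points. Since $w$ has degree less than $m\ell\le P/2$, any $T+P$ consecutive observations have their original law. It suffices to treat the full cyclic sample.

A real orthogonal Fourier transform in time preserves white noise and diagonalizes $bw(L)$. The eigenvalues $\omega_k=bw(e^{2\pi\mathrm ik/M})$, for $-M/2<k\le M/2$, satisfy

$$
0\le\omega_k\le b\min\big[1,\{M/(2\ell|k|)\}^{2m}\big].
$$

Let $k_0=\lceil N^{1-\delta/4}\rceil$. Since $M/(2\ell)\le N^{1-\delta/2}$,

$$
\sum_{|k|>k_0}\omega_k^2\le CN^{1-\delta m}\to0.
$$

In coordinate $k$, the latent vector has covariance $(\mathbf I+\omega_k\mathbf J)(\mathbf I+\omega_k\mathbf J)^\top$. Its Kullback–Leibler divergence from the standard normal law is $m\omega_k^2/2$. By Pinsker's inequality, setting $\omega_k=0$ for $|k|>k_0$ changes each mixture by $o(1)$ in total variation. Those coordinates are then independent noise and can be dropped, as can the series outside the construction.

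There remain $D=2k_0+1$ coordinates. Let $\mathbf W$ be the diagonal matrix of their eigenvalues, and let $\mathbf u_0,\dots,\mathbf u_m$ be independent $\mathcal N(\mathbf 0,\mathbf I_D)$ vectors. With $\boldsymbol\xi_i=\mathbf u_i+\mathbf W\mathbf u_{i-1}$, the data are

$$
\mathbf x_0=\sigma\mathbf u_0,\qquad \mathbf X_i=\mathbf o_i\boldsymbol\xi_i^\top+(\mathbf I_p-\mathbf o_i\mathbf o_i^\top)\mathbf N_i\quad(1\le i<m),\qquad \mathbf x_m=\boldsymbol\xi_m.
$$

Here $\mathbf o_i$ is regarded as a vector in $\mathbb R^p$, and the $\mathbf N_i$ are independent standard Gaussian $p\times D$ matrices. Put

$$
\eta=\sqrt{D/N}\asymp N^{-\delta/8},\qquad R=(DN)^{1/4},
$$

so that $R^2/N=D/R^2=\eta$.

**Step 2: integration over the portfolios.** Let $\mathbf V_i=\mathbf X_i^\top\mathbf X_i$ and $\nu=p-D-2$. Relative to the standard Gaussian law, the density of $\mathbf X_i$ given $\boldsymbol\xi_i=\mathbf x$ is a function of $\mathbf X_i$ alone, multiplied by

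$$
e^{\psi_i(\mathbf x)}=(1-\mathbf x^\top\mathbf V_i^{-1}\mathbf x)_+^{\nu/2}\,e^{\|\mathbf x\|^2/2}. \tag{S.3}
$$

To see this, take a standard Gaussian matrix $\mathbf X$ and an independent uniform unit vector $\mathbf o$. The required conditional law is that of $\mathbf X$ given $\mathbf X^\top\mathbf o=\mathbf x$. The vector $\mathbf X^\top\mathbf o$ is standard normal. Given $\mathbf X$, it has density proportional to $\{1-\mathbf x^\top(\mathbf X^\top\mathbf X)^{-1}\mathbf x\}_+^{\nu/2}$. Bayes' formula gives (S.3).

Up to a factor that does not depend on $\sigma$, the density $q_\sigma$ of the data is therefore

$$
Z_\sigma=\mathbb E_{\mathbf u}\exp\Big\{\sum_{i=1}^{m-1}\psi_i(\mathbf u_i+\mathbf W\mathbf u_{i-1})-\tfrac12\|\mathbf x_m-\mathbf W\mathbf u_{m-1}\|^2\Big\}. \tag{S.4}
$$

In this formula $\mathbf u_0=\sigma\mathbf x_0$, and $\mathbf u=(\mathbf u_1,\dots,\mathbf u_{m-1})$ is standard normal.

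Let $\mathcal E$ be the event that $\|\mathbf x_0\|,\|\mathbf x_m\|\le3\sqrt D$ and $\|\mathbf V_i/p-\mathbf I\|\le C\eta$ for all $i$. Each $\mathbf V_i$ is the sum of $\boldsymbol\xi_i\boldsymbol\xi_i^\top$ and a standard Wishart matrix with $p-1$ degrees of freedom. The Gaussian singular value bounds (Wainwright, 2019, Theorem 6.1) give $\mathbb P_\sigma(\mathcal E)\to1$. Fix data in $\mathcal E$.

**Step 3: truncation.** Write $a=\mathbf x^\top\mathbf V_i^{-1}\mathbf x$. Then

$$
\nabla^2\psi_i(\mathbf x)=\mathbf I-\frac{\nu\mathbf V_i^{-1}}{1-a}-\frac{2\nu\mathbf V_i^{-1}\mathbf x\mathbf x^\top\mathbf V_i^{-1}}{(1-a)^2}.
$$

For $\|\mathbf x\|\le3R$, we have $a\le C\eta$ and hence $\|\nabla^2\psi_i(\mathbf x)\|\le C\eta$. Also $\psi_i(\mathbf 0)=0$ and $\nabla\psi_i(\mathbf 0)=\mathbf 0$.

Multiply $\psi_i$ by a fixed smooth function of $\|\mathbf x\|/R$ that equals one on $[0,2]$ and zero on $[3,\infty)$, and extend the product by zero. The resulting function $\widetilde\psi_i$ is even, agrees with $\psi_i$ on $\|\mathbf x\|\le2R$, and satisfies

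$$
\sup_{\mathbf x}\|\nabla^2\widetilde\psi_i(\mathbf x)\|\le C\eta. \tag{S.5}
$$

Let $\widetilde Z_\sigma$ be (S.4) with $\widetilde\psi_i$ in place of $\psi_i$. Let $Z^\circ_\sigma$ be (S.4) with the expectation restricted to $\|\mathbf u\|\le R$. On that set, the two integrands agree.

Denote the exponent in $\widetilde Z_\sigma$ by $\Psi(\mathbf u)$. It satisfies $\nabla^2\Psi\preceq\mathbf I/2$ and $\|\nabla\Psi(\mathbf 0)\|\le C\sqrt D$. Under the density proportional to $\exp\{\Psi(\mathbf u)-\|\mathbf u\|^2/2\}$, integration by parts gives

$$
(m-1)D=\mathbb E\langle\mathbf u,\mathbf u-\nabla\Psi(\mathbf u)\rangle\ge\tfrac12\mathbb E\|\mathbf u\|^2-C\sqrt D\,\mathbb E\|\mathbf u\|.
$$

Thus $\mathbb E\|\mathbf u\|^2\le CD$. Markov's inequality and $D/R^2=\eta$ yield

$$
Z_\sigma\ge Z_\sigma^\circ\ge(1-C\eta)\widetilde Z_\sigma. \tag{S.6}
$$

**Step 4: decay along the cascade.** We use a contraction argument in the spirit of Dobrushin (1970). For $\mathbf x\in\mathbb R^D$, define $g_1^\sigma(\mathbf x)=\widetilde\psi_1(\mathbf x+\sigma\mathbf W\mathbf x_0)$ and

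$$
g_i^\sigma(\mathbf x)=\log\mathbb E\exp\{g_{i-1}^\sigma(\mathbf v)+\widetilde\psi_i(\mathbf x+\mathbf W\mathbf v)\},\qquad2\le i<m,
$$

where $\mathbf v\sim\mathcal N(\mathbf 0,\mathbf I_D)$. We claim that

$$
\sup_{\mathbf x}\|\nabla^2g_i^\sigma(\mathbf x)\|\le C\eta,\qquad \operatorname{Lip}(g_i^+-g_i^-)\le(C\eta)^i\sqrt D. \tag{S.7}
$$

For $i=1$, this follows from (S.5). Suppose that it holds for $i-1$. For $s\in[0,1]$, let $\mu_{s,\mathbf x}$ have density in $\mathbf v$ proportional to

$$
\exp\{-\|\mathbf v\|^2/2+sg_{i-1}^+(\mathbf v)+(1-s)g_{i-1}^-(\mathbf v)+\widetilde\psi_i(\mathbf x+\mathbf W\mathbf v)\}.
$$

The negative logarithm of this density has Hessian at least $\mathbf I/2$, so the Brascamp–Lieb inequality applies.

For a unit vector $\mathbf a$, put $\phi(\mathbf v)=\mathbf a^\top\nabla\widetilde\psi_i(\mathbf x+\mathbf W\mathbf v)$. By (S.5), $\operatorname{Lip}(\phi)\le C\eta$. Differentiation gives

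$$
\mathbf a^\top\nabla g_i^\sigma(\mathbf x)=\mathbb E\phi,\qquad 
\mathbf a^\top\nabla^2g_i^\sigma(\mathbf x)\mathbf a=\mathbb E\{\mathbf a^\top\nabla^2\widetilde\psi_i(\mathbf x+\mathbf W\mathbf v)\mathbf a\}+\operatorname{var}(\phi),
$$

where the moments are taken under $\mu_{1,\mathbf x}$ for $\sigma=+1$ and under $\mu_{0,\mathbf x}$ for $\sigma=-1$. Since $\operatorname{var}(\phi)\le C\eta^2$, the first bound in (S.7) follows. Moreover,

$$
\Big|\frac{d}{ds}\mathbb E_{\mu_{s,\mathbf x}}\phi\Big|=\big|\operatorname{cov}_{\mu_{s,\mathbf x}}(\phi,g_{i-1}^+-g_{i-1}^-)\big|\le C\eta\operatorname{Lip}(g_{i-1}^+-g_{i-1}^-).
$$

Integration over $s$ proves the second bound.

**Step 5: comparison of the mixtures.** The functions $\widetilde\psi_i$ are even, so $g_i^-(\mathbf x)=g_i^+(-\mathbf x)$. In particular, $g_{m-1}^+-g_{m-1}^-$ vanishes at the origin. By (S.7), on $\|\mathbf x\|\le R$ its absolute value is at most

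$$
\epsilon_N=C\eta^{m-1}\sqrt D\,R\le CN^{1-\delta(m-1)/8}\to0.
$$

Integrating out $\mathbf u_1,\dots,\mathbf u_{m-2}$ gives

$$
\widetilde Z_\sigma=\mathbb E\exp\{g_{m-1}^\sigma(\mathbf v)-\tfrac12\|\mathbf x_m-\mathbf W\mathbf v\|^2\}.
$$

For $\sigma=+1$, the part of this expectation over $\|\mathbf v\|\le R$ is at least $Z_+^\circ$. Hence $\widetilde Z_-\ge e^{-\epsilon_N}Z_+^\circ$. Together with (S.6), this gives

$$
\min(Z_+,Z_-)\ge(1-C\eta)e^{-\epsilon_N}Z_+^\circ\qquad\text{on }\mathcal E.
$$

Restoring the common factor and integrating over the data, we obtain

$$
\int\min(q_+,q_-)\ge(1-C\eta)e^{-\epsilon_N}\,\mathbb P_+(\mathcal E,\ \|\mathbf u\|\le R).
$$

The right side tends to one, because $\mathbb P_+(\|\mathbf u\|>R)\le m\eta$. ∎

### S3. Proofs of Theorems 1 and 2

Both proofs use the following observation. Suppose that $\theta_h$ equals $\theta^*$ under one mixture and $-\theta^*$ under another, and that their total variation distance is less than $1/2$. Then the minimax error is at least $|\theta^*|$. Otherwise, the sign of an estimator would be a test whose two error probabilities sum to at most $1/2$.

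**Proof of Theorem 1.** Take $m$ and $\ell$ as in Lemma 2. Fix $0<b\le b_0(m)$ with $(1-6b)^{-1}\le\gamma$. By Lemma 1(i) and (S.2), each model (2.3) has order at most $P$ and satisfies Assumptions 1 and 2.

Its first two Tucker ranks are at most $m+1$. Every entry of $\mathbf A_j$ is a linear combination of the entries of $\mathbf B_j$, with weights that do not depend on $j$. By Lemma 1(iii), the last two ranks are therefore at most $r=(m+1)^2r_0(m)$.

Lemma 1(ii), (2.4) and (S.2) give $|\theta_h|\ge c\min(1,hN^{1-\delta}/T)$, with opposite signs under the two mixtures. Lemma 2 completes the proof. ∎

**Proof of Theorem 2.** For the first bound, take $\boldsymbol\Sigma=\mathbf I$ and $\mathbf A_j=\pm a\mathbf e_1\mathbf e_2^\top\mathbf 1\{j\le h\}$, where $a=c(hT)^{-1/2}$. The ranks are at most $(1,1,2,2)$, and Assumption 1 holds for small $c$ because $ah\le c$. Even if the entire second series is revealed, the Kullback–Leibler divergence is at most $2(T+P)a^2h\le4c^2$. Since $\theta_h=\pm c\sqrt{h/T}$, the first bound follows.

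For the second bound, set $\ell=Q\lfloor h/(2Q)\rfloor$ if $h\ge2Q$, and $\ell=\lfloor\min(h,Q)/2\rfloor$ otherwise. Then $h/6\le\ell\le h/2$. Use (2.2) and (2.3) with $m=2$, but with the one-sided filter $w(z)=(z+\dots+z^\ell)/\ell$. Now $\boldsymbol\Sigma=\mathbf I$ and

$$
\boldsymbol\Phi(z)=\mathbf I+\mathbf O\{-bw(z)\mathbf J+b^2w(z)^2\mathbf J^2\}\mathbf O^\top.
$$

Thus $\theta_h=-\sigma b^2$, the first two ranks are at most two, and Assumption 1 holds for small $b$.

If $h<2Q$, only the first calendar cycle is used. If $h\ge2Q$, then $\ell$ is a multiple of $Q$, the coefficients of $w$ are constant on each cycle, and those of $w^2$ are affine on each cycle. In both cases the last two ranks are at most $(3,2)$.

We apply the second-moment method, as in Ingster et al. (2010). Let $\mathbb Q$ make all $N$ series independent, with spectral density $1+b^2|w|^2$ for the first and $1$ for the others. Put $n=T+P$, and whiten the $n$ observations of the first series. Then $\mathbb Q$ is standard normal.

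Given $\mathbf O$, the covariance of the sample becomes $\mathbf I+\boldsymbol\Delta_{\mathbf O}$, where

$$
\boldsymbol\Delta_{\mathbf O}=(\mathbf O\otimes\mathbf I_n)\boldsymbol\Delta(\mathbf O\otimes\mathbf I_n)^\top.
$$

The matrix $\boldsymbol\Delta$ has $3\times3$ blocks. Its four corner blocks vanish, because $\xi_0$ and $\xi_2$ are independent and have been standardized. The whitening is a contraction, so $\|\boldsymbol\Delta\|\le3b\le1/2$ and $\|\boldsymbol\Delta\|_{\rm F}^2\le5nb^2/\ell$.

Take two independent frames $\mathbf O,\mathbf O'$ with the same sign, and put $q=\mathbf o_1^\top\mathbf o_1'$. Let $\mathbf E=\operatorname{diag}(1,\sqrt q,1)\otimes\mathbf I_n$, using a complex root if $q<0$. Gaussian integration shows that the inner product of the two likelihood ratios under $\mathbb Q$ is

$$
\det(\mathbf I-\boldsymbol\Delta_{\mathbf O}\boldsymbol\Delta_{\mathbf O'})^{-1/2}=\det\{\mathbf I-(\mathbf E\boldsymbol\Delta\mathbf E)^2\}^{-1/2}.
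$$

We have $\|\mathbf E\boldsymbol\Delta\mathbf E\|\le1/2$, and the vanishing corners give $\|\mathbf E\boldsymbol\Delta\mathbf E\|_{\rm F}^2\le|q|\|\boldsymbol\Delta\|_{\rm F}^2$. Expanding the log determinant yields

$$
1+\chi^2(\mathbb P_\sigma,\mathbb Q)\le\mathbb E\exp(10|q|Tb^2/\ell).
$$

Choose $b^2=c\min(1,\ell\sqrt N/T)$. Since $\sqrt Nq$ is sub-Gaussian with an absolute constant, a small $c$ gives $\mathrm{TV}(\mathbb P_\sigma,\mathbb Q)\le1/8$ for both signs. Hence $\mathcal R_h(3)\ge b^2$. ∎

### S4. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3(a).** For $1\times N$ polynomial filters $p$ and $q$, write

$$
\langle p,q\rangle_I=\frac1n\sum_{t\in I}\{p(L)\mathbf y_t\}\{q(L)\mathbf y_t\}.
$$

Let $\langle p,q\rangle$ be its expectation for fixed filters, and put $\rho^2=d\log T/T$.

*Step 1: the instrument.* Define $\mathbf c_k$, $z_t$ and $v^2$ by (3.1), with the true parameters and innovations. Put $c(z)=\sum_k\mathbf c_k^\top z^k$ and $g=c\boldsymbol\Phi$, so that $z_t=g(L)\mathbf y_t$. Let $\boldsymbol\Phi_i$ and $\boldsymbol\Psi_a$ be the coefficients of $\boldsymbol\Phi$ and $\boldsymbol\Phi^{-1}$. For $j\ge1$,

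$$
\mathbb E(\mathbf y_{t-j}z_t)=\sum_{a,i\ge0:\ a+i\le h-j}\boldsymbol\Psi_a\boldsymbol\Phi_i\mathbf e_2=\mathbf e_2\mathbf 1\{j\le h\}.
$$

Thus $\langle p,g\rangle=\sum_{j=1}^hp_j\mathbf e_2$ whenever $p(0)=\mathbf 0$.

The vectors $\boldsymbol\Sigma\mathbf c_h,\dots,\boldsymbol\Sigma\mathbf c_1$ are the first $h$ coefficients of $(1+\dots+z^{h-1})\boldsymbol\Phi(z)\mathbf e_2$. Hence $\|c\|_2\le C\sqrt h$ and $\|c\|_\infty\le\sqrt h\|c\|_2\le Ch$, and the same bounds hold for $g$. Taking $p=(z+\dots+z^h)\mathbf e_2^\top$ above gives $h\le C\sqrt h\langle g,g\rangle^{1/2}$. Therefore $v^2\asymp h$.

Let $c'$ and $g'$ be built from a feasible polynomial $\boldsymbol\Phi'$ and a matrix $\boldsymbol\Sigma'$ with $\|\boldsymbol\Sigma'^{-1}\|\le2\gamma$. They satisfy the same norm bounds. The same representation, together with $g'-g=(c'-c)\boldsymbol\Phi'+c(\boldsymbol\Phi'-\boldsymbol\Phi)$, gives

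$$
\|c'-c\|_2+\|g'-g\|_2\le Ch\big(\|\boldsymbol\Phi'-\boldsymbol\Phi\|_2+\|\boldsymbol\Sigma'-\boldsymbol\Sigma\|\big).
$$

*Step 2: uniform concentration.* As in Basu and Michailidis (2015), the covariance matrix of $(p(L)\mathbf y_t)_{t\in I}$ has trace at most $Cn\|p\|_2^2$ and norm at most $C\|p\|_\infty^2$. The Hanson–Wright inequality therefore gives

$$
|\langle p,q\rangle_I-\langle p,q\rangle|\le C\|q\|_\infty\big(\|p\|_2\sqrt{x/n}+\|p\|_\infty x/n\big)
$$

with probability at least $1-2e^{-x}$.

Let $\mathcal F$ consist of all filters $\mathbf a^\top\boldsymbol\Phi'$, $\mathbf a^\top(\boldsymbol\Phi'-\boldsymbol\Phi)$, $g'$ and $g'-g$, where $\|\mathbf a\|=1$. A feasible tensor has orthonormal factors and a core of Frobenius norm at most $\sqrt r(1+\gamma)$. The matrix $\boldsymbol\Sigma'$ enters only through $\boldsymbol\Sigma'^{-1}(\mathbf e_2,\mathbf U_1')$. Thus $\mathcal F$ is described by at most $Cd$ bounded parameters, through maps with Lipschitz constants at most $T^C$. It has a $T^{-10}$-net in $\|\cdot\|_2$ with log cardinality at most $Cd\log T$.

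With probability at least $1-C/T$, we have $\sum_t\|\mathbf y_t\|^2\le T^4$. The bound $|\langle p,q\rangle_I|\le\|p\|_2\|q\|_2\sum_t\|\mathbf y_t\|^2$ then controls the approximation by the net. Hence, with probability at least $1-C/T$, all $p,q\in\mathcal F$ satisfy

$$
|\langle p,q\rangle_I-\langle p,q\rangle|\le C\|q\|_\infty(\rho\|p\|_2+\rho^2\|p\|_\infty)+CT^{-2}.
$$

Steps 3 and 4 bound the estimation errors on this event.

*Step 3: the initial estimator.* Let $\boldsymbol\Delta=\widehat{\boldsymbol\Phi}-\boldsymbol\Phi$. Its columns lie in a space with an orthonormal basis $(\mathbf a_i)$ of at most $2r$ vectors. Put $p_i=\mathbf a_i^\top\boldsymbol\Delta$. The least squares property gives

$$
\sum_i\langle p_i,p_i\rangle_I\le-2\sum_i\langle p_i,\mathbf a_i^\top\boldsymbol\Phi\rangle_I.
$$

Here $\langle p_i,p_i\rangle\ge\gamma^{-3}\|p_i\|_2^2$, $\langle p_i,\mathbf a_i^\top\boldsymbol\Phi\rangle=0$ and $\|p_i\|_\infty\le2\gamma$. Step 2 yields $\|\boldsymbol\Delta\|_2^2\le C(\rho\|\boldsymbol\Delta\|_2+\rho^2)$. Applying it also with $p=q=\mathbf a^\top\widehat{\boldsymbol\Phi}$, we obtain

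$$
\|\widehat{\mathcal A}-\mathcal A\|_{\rm F}+\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|\le C\rho. \tag{S.8}
$$

The sample size condition makes $\rho$ small, so $\|\widehat{\boldsymbol\Sigma}^{-1}\|\le2\gamma$. By Step 1, $\|\widehat g-g\|_2\le Ch\rho$ and $|\widehat v/v-1|\le C\sqrt h\rho$.

*Step 4: the correction.* Put $\phi=\mathbf e_1^\top\boldsymbol\Phi$ and $p=\mathbf e_1^\top\boldsymbol\Delta$. Step 1 gives $\langle p,g\rangle=\theta_h-\sum_{j\le h}(\widehat{\mathbf A}_j)_{12}$, so

$$
\widehat\theta_h-\theta_h=\langle\phi,g\rangle_I+\langle\widehat g-g,\phi\rangle_I+\{\langle p,g\rangle_I-\langle p,g\rangle\}+\langle\widehat g-g,p\rangle_I.
$$

We have $\langle\widehat g-g,\phi\rangle=0$ and $|\langle\widehat g-g,p\rangle|\le Ch\rho^2$. By Step 2, each of the last three terms is at most $Ch\rho^2$ in absolute value.

The first term is $n^{-1}\sum_{t\in I}\varepsilon_{1,t}z_t$, which has mean zero and variance $v^2/n\asymp h/T$. Chebyshev's inequality proves the error bound.

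This term is also a Gaussian quadratic form of operator norm at most $Ch/n$. After diagonalization, it is a weighted sum of independent centered $\chi_1^2$ variables. By the Berry–Esseen theorem, its standardized law is within $C\sqrt{h/T}$ of the normal law.

The remainder adds $C\sqrt{hT}\rho^2$ to this distance, studentization adds $C\sqrt h\rho$, and the exceptional event adds $C/T$. Each is at most $Cd\log T\sqrt{h/T}$. ∎

**Proof of Theorem 3(b).** Let $\boldsymbol\Gamma=\mathbb E\mathbf x_t\mathbf x_t^\top$, whose eigenvalues lie in $[\gamma^{-3},\gamma^3]$, and put $x=N+\log T$. We first show that a block of length $n\ge P$ satisfies

$$
\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|\le C\big(\sqrt{Px/n}+Px/n\big) \tag{S.9}
$$

with probability at least $1-T^{-2}$.

The regressors in the block use a window of $n+P-1$ observations. Replace the series by zero outside this window, and form the lag vectors $\bar{\mathbf x}_t$ for all integers $t$. The matrix

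$$
\mathbf M=\sum_t\bar{\mathbf x}_t\bar{\mathbf x}_t^\top=n\widehat{\boldsymbol\Gamma}+\mathbf E
$$

is block Toeplitz. Here $\mathbf E$ collects at most $2P$ edge terms, so $\|\mathbb E\mathbf E\|\le CP$.

By Parseval's identity, $\|\mathbf E\|$ is at most the sum of $\sup_\omega\|\sum_s\mathbf y_se^{\mathrm is\omega}\|^2$ over the two ends of the window, with $s$ ranging over the first or the last $P-1$ points. For fixed $\omega$, each of these Gaussian vectors has covariance norm at most $CP$.

By Bernstein's inequality for trigonometric polynomials, a grid of $CP$ frequencies determines each supremum within a constant factor. A union bound gives $\|\mathbf E\|\le CPx$ with probability at least $1-T^{-2}/2$.

The Toeplitz structure also gives

$$
\|\mathbf M-\mathbb E\mathbf M\|\le\sup_\omega\Big\|\sum_{|s-s'|<P}(\mathbf y_s\mathbf y_{s'}^\top-\mathbb E\mathbf y_s\mathbf y_{s'}^\top)e^{\mathrm i(s-s')\omega}\Big\|,
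$$

where $s$ and $s'$ range over the window. Fix $\omega$ and evaluate this Hermitian matrix at a unit vector in $\mathbb C^N$. The result is a centered Gaussian quadratic form with operator norm at most $CP$ and Frobenius norm at most $C\sqrt{nP}$.

The Hanson–Wright inequality, a net of size $e^{CN}$ and the frequency grid bound the supremum by $C(\sqrt{nPx}+Px)$, with probability at least $1-T^{-2}/2$. This proves (S.9).

Suppose now that (S.9) holds for all blocks. Since $\mathbf b_k=(\mathbf I-\widehat{\boldsymbol\Gamma}_k\widehat{\boldsymbol\Gamma}_0^{-1})\mathbf b_{k-1}$, the sample size condition gives

$$
\|\mathbf b_0\|^2=h,\qquad\|\mathbf b_1\|^2\le ChPx/T\le Ch/M,\qquad\|\mathbf b_k\|\le\|\mathbf b_{k-1}\|/2.
$$

Let $\mathbf a^\top$ be the first row of $(\mathbf A_1,\dots,\mathbf A_P)$, so that $\theta_h=\mathbf b_0^\top\mathbf a$ and $\|\mathbf a\|\le\gamma$. Telescoping gives

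$$
\widetilde\theta_h-\theta_h=-\mathbf b_M^\top\mathbf a+\sum_{k=1}^M|I_k|^{-1}\sum_{t\in I_k}\mathbf m_k^\top\mathbf x_t\,\varepsilon_{1,t}.
$$

The first term is at most $\gamma\sqrt h/T$ in absolute value. The weights in the second term depend only on the past. On the event under consideration, its predictable variation is

$$
\Sigma_{11}\sum_k\frac{\mathbf m_k^\top\widehat{\boldsymbol\Gamma}_k\mathbf m_k}{|I_k|}\le C\sum_k\frac{\|\mathbf b_{k-1}\|^2}{|I_k|}\le\frac{Ch}T.
$$

Stop the sum just before its predictable variation would exceed this bound. The stopped sum is a martingale with variance at most $Ch/T$, and it agrees with the original sum on that event. Chebyshev's inequality completes the proof. ∎

**Proof of Corollary 1.** If $\tau>1+\beta$, combine Theorem 3(b) with the first bound of Theorem 2.

Suppose that $\tau<1+\beta$. For the lower bound, use the first bound of Theorem 2 together with Theorem 1, applied with a parameter smaller than $\min(1,\delta,1+\beta-\tau)$. For the upper bound, use Theorem 3(a), in which $d\le3N$, or the estimator zero, whichever is better. The latter has error

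$$
|\theta_h|\le\frac{\gamma}{2\pi}\int_{-\pi}^{\pi}\Big|\sum_{j=1}^he^{\mathrm ij\omega}\Big|\,d\omega\le C\log(2h).\qquad∎
$$

## References

Basu, S. and G. Michailidis (2015). Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics 43*, 1535–1567.

Brascamp, H. J. and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis 22*, 366–389.

Bubák, V., E. Kočenda, and F. Žikeš (2011). Volatility transmission in emerging European foreign exchange markets. *Journal of Banking & Finance 35*, 2829–2841.

Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *The Annals of Statistics 45*, 615–646.

Corsi, F. (2009). A simple approximate long-memory model of realized volatility. *Journal of Financial Econometrics 7*, 174–196.

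Cubadda, G., B. Guardabascio, and A. Hecq (2017). A vector heterogeneous autoregressive index model for realized volatility measures. *International Journal of Forecasting 33*, 337–344.

Deshpande, Y., A. Javanmard, and M. Mehrabi (2023). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. *Journal of the American Statistical Association 118*, 1126–1139.

Deshpande, Y., L. Mackey, V. Syrgkanis, and M. Taddy (2018). Accurate inference for adaptive linear models. In *Proceedings of the 35th International Conference on Machine Learning*.

Dobrushin, R. L. (1970). Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications 15*, 458–486.

Ingster, Y. I., A. B. Tsybakov, and N. Verzelen (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics 4*, 1476–1526.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

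Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Rosenblatt, M. (1958). A multi-dimensional prediction problem. *Arkiv för Matematik 3*, 407–424.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability 18*(82), 1–9.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge: Cambridge University Press.

Wang, D. and R. S. Tsay (2023). Rate-optimal robust estimation of high-dimensional vector autoregressive models. *The Annals of Statistics 51*, 846–877.

Wang, D., Y. Zheng, H. Lian, and G. Li (2022). High-dimensional vector autoregressive time series modeling via tensor decomposition. *Journal of the American Statistical Association 117*, 1338–1356.

Xia, D., A. R. Zhang, and Y. Zhou (2022). Inference for low-rank tensors: No need to debias. *The Annals of Statistics 50*, 1220–1245.

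Xu, K., E. Chen, and Y. Han (2025). Statistical inference for low-rank tensor models. arXiv:2501.16223.

Yuan, H., K. Lu, G. Li, A. T. K. Wan, and Y. Zhou (in press). Heterogeneous autoregressive modeling with flexible cascade structures. *Statistica Sinica*. doi:10.5705/ss.202024.0308.

Zheng, Y. and G. Cheng (2021). Finite-time analysis of vector autoregressive models under linear restrictions. *Biometrika 108*, 469–489.
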